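# An Asymptotically Sharp Integral Gain Limit for Geometric PID Hovering of a Quadrotor UAV with a Small Saturation Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric PID controller of Goodarzi, Lee and Lee saturates its position integrator. Its stability conditions involve the integral gain only through the product of that gain with the saturation level. We show that the gain itself must be limited, considering hovering with diagonal inertia, non-impulsive moments and a sufficiently small saturation level. For every choice of the other gains with $k_v>mc_1$, a large integral gain produces a periodic solution near hover. For large attitude gains we find the critical integral gain, including its leading constant. Above it, a step command excites a stable limit cycle, even when the published conditions hold. Below it, under one further inequality on the position gains, hover attracts a neighborhood that does not shrink with the saturation level.

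## I. INTRODUCTION

Integral action allows a quadrotor unmanned aerial vehicle (UAV) to hold its position under a steady unknown force. Goodarzi, Lee and Lee [1] added it to the geometric controller of [2] through a term $k_i\,\mathrm{sat}_\sigma(e_i)$, and the same design is used in [3]. The conditions of [1, Proposition 3] contain $k_i$ and $\sigma$ only through $k_i\sigma$, so they permit an arbitrarily fast integrator. The linearization at hover is indeed stable for every $k_i$.

However, the control moment uses two derivatives of the saturated signal, and the saturation has corners. At a corner the computed angular velocity jumps, while the actual angular velocity cannot. The Lyapunov analysis in [1] does not include these jumps.

It is well known that backstepping proofs need smooth intermediate controls. Smooth projections [4] and smooth saturations [5] are used to provide them. These designs avoid corners, so they do not show whether corners cause instability, or at what gain. Integral control on Lie groups is studied in [6], [7]. An impossibility theorem for classical PID control of manipulators is given in [8], and exact PID gain regions for a class of scalar systems in [9]. These results do not concern differentiation of a saturated integrator. Oscillations that coexist with a stable equilibrium in other nonlinear loops are surveyed in [10].

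This paper determines the effect of the corners for hovering with diagonal inertia, $k_v>mc_1$, and sufficiently small $\sigma$. The results are as follows.

(i) For any fixed values of the other gains, every sufficiently large $k_i$ gives a periodic solution within $O(\sigma)$ of hover.

(ii) Let the attitude bandwidth tend to infinity at a fixed damping ratio, and let $J_2$ be the larger of the roll and pitch inertias. If $k_i$ is any fixed multiple greater than one of

$$k_i^*=k_R\sqrt{\frac{\Lambda_*\,m(k_v-mc_1)}{J_2k_\Omega}},\qquad \Lambda_*\approx1.612,\tag{1}$$

then a stable limit cycle is reached from rest.

(iii) In the same limit, suppose that $c_1(k_v-mc_1)<k_x$, and that $k_i$ lies between a fixed positive number and a fixed fraction of $k_i^*$. Then hover attracts a neighborhood independent of $\sigma$.

The proofs use classical perturbation of periodic orbits [11] and an integral inequality in the spirit of [12]. To our knowledge, that inequality and the limit (1) are new.

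## II. QUADROTOR DYNAMICS MODEL

We use the model of [1]:

$$\dot x=v,\qquad m\dot v=mge_3-fRe_3+\Delta_x,\tag{2}$$

$$\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M+\Delta_R.\tag{3}$$

Here $R\in\mathsf{SO(3)}$, $\hat ab=a\times b$, and $\vee$ inverts the hat map. The inputs are the thrust $f$ and the moment $M$, and the disturbances $\Delta_x,\Delta_R$ are constant. We assume $J=\mathrm{diag}(J_1,J_2,J_3)$ with $J_1\le J_2$. The moment is a locally bounded function of time, so $\Omega$ is continuous.

## III. POSITION CONTROLLED FLIGHT MODE

### A. Hovering Controller

The command is $x_d=0$ with heading $e_1$. Let $\mathrm{sat}_\sigma$ clip each component to $[-\sigma,\sigma]$, and define

$$F=k_xx+k_vv+k_i\,\mathrm{sat}_\sigma(e_i)+mge_3,\qquad \dot e_i=v+c_1x.$$

The computed attitude $R_c$ has third column $F/|F|$. Its first column is the normalized projection of $e_1$ onto $F^\perp$. Set

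$$\hat\Omega_c=R_c^T\dot R_c,\quad e_R=\tfrac12(R_c^TR-R^TR_c)^\vee,\quad e_\Omega=\Omega-R^TR_c\Omega_c,\quad \dot e_I=e_\Omega+c_2e_R.$$

The controller of [1] is $f=F\cdot Re_3$ and

$$M=-k_Re_R-k_\Omega e_\Omega-k_Ie_I+(R^TR_c\Omega_c)^\wedge JR^TR_c\Omega_c+JR^TR_c\dot\Omega_c.\tag{4}$$

All gains are positive. We grant the controller the exact values of $\Omega_c$ and $\dot\Omega_c$ wherever they exist.

A solution is an absolutely continuous state trajectory that satisfies these equations almost everywhere. Along it, $e_i$ is of class $C^2$. If a component of $e_i$ equals $\pm\sigma$ on a set of times, its first two derivatives vanish almost everywhere on that set. Hence Filippov solutions [13], which exist locally, are solutions in this sense.

As computed in [1, Appendix], almost everywhere

$$J\dot e_\Omega=\{Je_\Omega+(2J-\mathrm{tr}[J]I)R^TR_c\Omega_c\}\times e_\Omega-k_Re_R-k_\Omega e_\Omega-k_Ie_I+\Delta_R.\tag{5}$$

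### B. Scaled Tracking Errors

Define

$$\gamma=\frac{k_v}{m}-c_1,\qquad \beta=\frac{k_x}{m}-c_1\gamma,\qquad \delta=\sqrt{\frac{m}{k_i}}.$$

We assume $\gamma>0$ throughout. This follows from the bound on $c_1$ in [1]. Primes denote derivatives with respect to $\tau=t/\delta$. Put

$$z=\frac{e_i}{\sigma},\quad y=z',\quad X=\frac{\delta x}{\sigma},\quad d=\frac{\Delta_x}{k_i\sigma},\quad w=\frac{F-fRe_3}{k_i\sigma},\quad p=\mathrm{sat}_1(z)-d.$$

Then (2) is exactly

$$z'=y,\qquad y'=-p-\gamma\delta y-\beta\delta X+w,\qquad X'=\delta(y-c_1X).\tag{6}$$

The leading part for $d=0$ is the oscillator $z''+\mathrm{sat}_1(z)=0$. Consider its orbit that passes the corners $z=\pm1$ with speed $V>0$. Its energy is $(1+V^2)/2$, and its half period is $\Theta(V)=2(V+\operatorname{arccot}V)$. The integral of $y^2$ over a quarter period is

$$\ell(V)=\int_0^1\sqrt{1+V^2-z^2}\,dz+\frac{V^3}{3}=\frac V2+\frac{1+V^2}{2}\operatorname{arccot}V+\frac{V^3}{3}.$$

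The constant in (1) is

$$\Lambda_*=\min_{V>0}\frac{\ell(V)}{V}\approx1.612.\tag{7}$$

We have $\ell(0)=\pi/4$, $\ell'=V\Theta/2$ and $\ell''>0$. Thus, for $\Lambda>\Lambda_*$, the equation $\ell(V)=\Lambda V$ has two roots. The larger root $V_+$ satisfies $\ell'(V_+)>\Lambda$.

### C. Impulses at the Corners

Below, $\|\cdot\|$ is the $L^2(0,T)$ norm in the time $\tau$.

**Proposition 1 (Corner Impulses).** *Let $z\in C^2([0,T];\mathbb R)$ and $|d|<1$. Put $y=z'$, $p=\mathrm{sat}_1(z)-d$, $r=y'+p$ and $S=\mathbf 1_{|z|<1}$. Let $\Sigma$ be the atomic measure with mass $-z|y|$ at each time in $(0,T)$ where $|z|=1$. Then:*

*(i) On each interval $\mathcal I$, $|\Sigma|(\mathcal I)\le2\sup_{\mathcal I}|y|+2\int_{\mathcal I}|y'|$.*

*(ii) As measures on $(0,T)$, $\mathrm d(Sy)=Sy'\,\mathrm d\tau+\mathrm d\Sigma$.*

*(iii) Let $\Gamma=-\int p\,\mathrm d\Sigma\ge0$. For $0<\Lambda_1<\Lambda_*$ there is a constant $C$, depending only on $\Lambda_1$, such that*

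$$\Lambda_1\Gamma\le\|y\|^2+C\|r\|(\|y\|+\|p\|)+C\sum_{\tau\in\{0,T\}}(y^2+p^2)(\tau).$$

*Proof:* See Appendix A. ∎

We next describe the limit $\sigma\to0$. Divide $x,v,e_i,\log R,\Omega$ and $e_I-\Delta_R/k_I$ by $\sigma$. For each saturation pattern, the resulting vector field is smooth in the state and in $\sigma$, including at $\sigma=0$. The switching surfaces are $z_j=\pm1$.

To first order, $w=\frac{mg}{k_i\sigma}e_3\times e_R$. Since $\Omega$ and $\dot v$ are continuous, in the limit each horizontal component of $w'$ has the same jumps as $Sy$. So at $\sigma=0$ there are four uncoupled channels. Each horizontal channel consists of the scalar version of (6) and

$$w''+\frac{1}{J_*}\left(\delta k_\Omega w'+\delta^2k_Rw+\delta^2k_IY\right)=\Sigma,\qquad Y'=w'+\delta c_2w.\tag{8}$$

Here $Y$ is the scaled attitude integrator, $J_*=J_2$ along $e_1$, and $J_*=J_1$ along $e_2$. The vertical channel is (6) with $w=0$. The yaw channel is (8) with $J_*=J_3$ and $\Sigma=0$.

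Without saturation, the characteristic polynomials in the time $t$ are

$$ms^3+k_vs^2+(k_x+k_i)s+c_1k_i,\qquad J_js^3+k_\Omega s^2+(k_R+k_I)s+c_2k_I.\tag{9}$$

The first is Hurwitz for every $k_i$, because $\gamma>0$.

## IV. LIMITS ON THE INTEGRAL GAIN

### A. Arbitrary Attitude Gains

Let $a=k_\Omega/J_2$, and define

$$\Pi(h)=a\left(h+\frac{\pi h^2}{2}+\frac{h^3}{3}\right)-\gamma\left(\frac\pi4+h+\frac{\pi h^2}{12}\right).$$

Its coefficients change sign exactly once. By Descartes' rule it has a unique positive root $h_*$, which is simple.

**Proposition 2 (Oscillation for Every Tuning).** *Let $\Delta_x=\Delta_R=0$, and fix all gains except $k_i,\sigma$, with $\gamma>0$. For every sufficiently large $k_i$, and then every sufficiently small $\sigma$, the closed loop (2)–(4) has a nonconstant periodic solution within $O(\sigma)$ of hover. Its period and tilt amplitude are*

$$(2\pi+4h_*+o(1))\,\delta,\qquad \frac{1+o(1)}{1+\pi h_*/2}\,\frac{k_i\sigma}{mg},$$

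*where $o(1)$ refers to $\sigma\to0$ followed by $k_i\to\infty$.*

*Proof:* See Appendix B. ∎

We do not claim that this solution is stable.

### B. Large Attitude Gains

Fix $k_x,k_v,c_1,k_I$ and positive constants $\bar k_R,\bar k_\Omega$. Let

$$k_R=\frac{\bar k_R}{\epsilon^2},\qquad k_\Omega=\frac{\bar k_\Omega}{\epsilon},\qquad 0<c_2\le1,\qquad \Lambda=\frac{J_2k_\Omega k_i^2}{m(k_v-mc_1)k_R^2}.\tag{10}$$

Thus $\Lambda/\Lambda_*=(k_i/k_i^*)^2$. For small $\epsilon$, all polynomials in (9) are Hurwitz.

Put $\mu=\epsilon/\delta$. Then $\Lambda$ is a constant multiple of $\mu^3/\delta$. Suppose that $\Lambda$ and $\delta$ are bounded above, so that

$$\mu^3\le C\delta,\qquad \mu^4\le C\epsilon.\tag{11}$$

In the variable $\hat s=\mu s$, the characteristic polynomial of (8) is proportional to

$$J_*\hat s^3+\bar k_\Omega\hat s^2+(\bar k_R+\epsilon^2k_I)\hat s+\epsilon^3c_2k_I.$$

Hence (8) has one slow pole $-\lambda$, with $0<\lambda\le C\mu^2\delta^3$. The remaining factor is $Q(s)=s^2+a_1s+b_1$, where

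$$\mu a_1=\bar k_\Omega/J_*+O(\epsilon^2),\qquad \mu^2b_1=\bar k_R/J_*+O(\epsilon^2).$$

The transfer function from $\Sigma$ to $w$ is

$$\frac{s}{(s+\lambda)Q(s)}=G(s)-\frac{\lambda\nu_0}{s+\lambda},\qquad G(s)=\nu_0\frac{b_1+\lambda s}{Q(s)},\qquad \nu_0=\frac1{Q(-\lambda)}.\tag{12}$$

The impulse response $\kappa$ of $G$ therefore satisfies

$$|\kappa(\tau)|\le C\mu e^{-c\tau/\mu},\qquad \int_0^\infty\kappa=\nu_0=O(\mu^2),\qquad \nu_1:=\int_0^\infty\tau\kappa=\frac{J_*}{J_2}\gamma\delta\Lambda\,(1+O(\mu)).\tag{13}$$

These formulas explain (7). The effects of $\nu_0$ on entering and leaving saturation cancel. Each corner then supplies the energy $\nu_1V$, while each quarter period dissipates $\gamma\delta\ell(V)$. The next two propositions make this balance rigorous.

**Proposition 3 (Stable Limit Cycle Above the Limit).** *Let $\Delta_x=\Delta_R=0$ and $\gamma>0$, and fix $\Lambda>\Lambda_*$ in (10). For every sufficiently small $\epsilon$, and then every sufficiently small $\sigma$:*

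*(i) The closed loop (2)–(4) has an exponentially orbitally stable periodic solution. Its period is $(2\Theta(V_+)+o(1))\delta$ and its tilt amplitude is $(1+o(1))k_i\sigma/(mg)$, as $\sigma\to0$ followed by $\epsilon\to0$.*

*(ii) Its basin contains a neighborhood of the state*

$$x=\frac{\sigma\sqrt{1+V_+^2}}{c_1\delta}\,e_1,\qquad R=I,\qquad v=\Omega=e_i=e_I=0.\tag{14}$$

*(iii) Suppose that $M$ is clipped at any level above its supremum along the solution from (14). Replace $\mathrm{sat}_\sigma$ by a smooth nondecreasing function that agrees with it outside a sufficiently small neighborhood of $\pm\sigma$. Then the solution from (14) still does not converge to hover.*

*Proof:* See Appendix C. ∎

Measure the distance from hover by

$$\mathcal N=|x|+|v|+|R-I|+|\Omega|+|e_I-\Delta_R/k_I|.$$

**Proposition 4 (Convergence Below the Limit).** *Suppose that $\gamma>0$ and $\beta>0$. Fix $\Lambda_0<\Lambda_*$, $k_0>0$ and $d_0<1$. For every sufficiently small $\epsilon$ in (10), and every $k_i\ge k_0$ with $\Lambda\le\Lambda_0$, there is $\rho_0>0$ with the following property. If*

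$$0<\sigma\le\rho_0,\qquad |\Delta_x|_\infty\le d_0k_i\sigma,\qquad \mathcal N(0)\le\rho_0,\qquad e_i(0)=0,$$

*then every solution of (2)–(4) extends to all $t\ge0$, with $\mathcal N\to0$ and $k_ie_i\to\Delta_x$.*

*Proof:* See Appendix D. ∎

Since $\rho_0$ is independent of $\sigma$, the initial errors may be arbitrarily large compared with the saturation level. In contrast, Propositions 2 and 3 give nonconvergent solutions at distance $O(\sigma)$.

We do not estimate how small $\epsilon$ and $\sigma$ must be. We also do not treat moving commands or the case $\Lambda=\Lambda_*$. With a smooth saturation and unlimited moments, $\Sigma$ vanishes and this mechanism is absent.

### C. Relation to the Published Conditions

Proposition 3 of [1] requires $k_i\sigma$ to exceed the disturbance bound. It also bounds $c_1$ in terms of $m,k_x,k_v$ and the allowed attitude error. Fix such a $c_1$. Its remaining gain conditions are

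$$c_2<\min\left\{\frac{\sqrt{k_R\lambda_{\min}(J)}}{\lambda_{\max}(J)},\ \frac{4k_\Omega}{8k_R\lambda_{\max}(J)+(k_\Omega+B_2)^2}\right\},$$

$$\lambda_{\min}\begin{bmatrix}c_2k_R&-\frac{c_2}2(k_\Omega+B_2)\\-\frac{c_2}2(k_\Omega+B_2)&k_\Omega-2c_2\lambda_{\max}(J)\end{bmatrix}>C_0.$$

Here $B_2$ bounds a fixed multiple of $|\Omega_c|$. The number $C_0$ is independent of the attitude gains and stays bounded when $k_i\sigma\le1$.

Take $B_2=1$ and $c_2=\bar c_2\epsilon$, with $\bar c_2$ small and fixed. For small $\epsilon$ the first inequality holds, and the eigenvalue in the second is of order $1/\epsilon$. Now take $\sigma$ small. Along the solution from (14), the errors and $\Omega_c$ are $O(\sigma)$, and $F$ stays close to $mge_3$.

All hypotheses of [1, Proposition 3] then hold, but the errors do not converge. Hover remains locally exponentially stable. What fails is convergence from the stated set of initial conditions, or from any neighborhood independent of $\sigma$.

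## V. NUMERICAL EXAMPLE

The example in [1] has $m=0.755$, $J_1=J_2=0.0043$, $k_x=12.8$, $k_v=4.22$, $c_1=3.6$, $k_R=0.65$ and $k_\Omega=0.11$. Hence $\gamma\approx1.99$ and $\beta\approx9.79$.

Proposition 2 applies to these values, with $h_*\approx0.060$. For large $k_i$ and small $\sigma$, the periodic solution has period close to $6.52\sqrt{m/k_i}$ and tilt amplitude close to $0.91\,k_i\sigma/(mg)$.

Formula (1) gives $k_i^*\approx40$, well above the value $1.28$ used in [1]. This number is only indicative, since the two time scales are not well separated at these gains.

## APPENDIX

### A. Proof of Proposition 1

Between two visits of $z$ to the same level, $y$ has a zero. So the speed at the later visit is at most the integral of $|y'|$ between the visits. Summing over any finite set of visits to each of the levels $\pm1$ gives (i).

The set $\{|z|<1\}$ is a countable union of intervals. Differentiate the product of $y$ with the indicator of each interval, and add. The endpoint masses are summable by (i), which gives (ii).

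For (iii), put $\varphi=y^2-\Lambda_1S(y^2-p^2)$. Applying (ii) to the product $Spy$ gives

$$\|y\|^2-\Lambda_1\Gamma=\int_0^T\varphi-\Lambda_1\int_0^TSpr+\Lambda_1[Spy]_0^T.\tag{15}$$

We construct a locally Lipschitz function $W(z,y)$ such that

$$\mathcal LW\le\varphi,\qquad |W|\le C(y^2+p^2),\qquad |\partial_yW|\le C(|y|+|p|).\tag{16}$$

Here $\mathcal L$ is the upper right derivative along $z'=y$, $y'=-p$, and the first inequality is required only for $|z|\ne1$.

This suffices. Along the given curve, (16) yields $W'\le\varphi+C|r|(|y|+|p|)$ almost everywhere on $\{|z|\neq1\}$. The same holds on $\{|z|=1\}$, since $y=y'=0$ almost everywhere there. Integration and (15) then give (iii).

*a) Low and high energies.* Let $d=0$ and $H=y^2/2+\int_0^z\mathrm{sat}_1$. Let $\psi$ be the odd continuous function that equals $z$ on $[0,1]$, is affine on $[1,5]$, and vanishes for $z\ge5$. Put $W_0=-\Lambda_1\psi(z)y$.

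For $|z|<1$ and for $|z|>5$ we have $\mathcal LW_0=\varphi-y^2$. For $1<|z|\le5$ we have $\mathcal LW_0\le y^2/2+2$, since $\Lambda_1<2$. If also $H\ge7$, this is at most $y^2=\varphi$. So $W_0$ satisfies (16) for $H<1/2$ and for $H\ge7$.

*b) Intermediate energies.* Consider the annulus $1/4\le H\le8$. By (15), the integral of $\varphi$ around an orbit is $2\pi H$ if $H\le1/2$. Otherwise it is

$$4(\ell(V)-\Lambda_1V)\ge\pi(1-\Lambda_1/\Lambda_*)>0.$$

The time per period spent within distance $b$ of $|z|=1$ is $O(\sqrt b)$, uniformly on the annulus. We can therefore lower $\varphi$ in thin strips to obtain a Lipschitz function $\varphi_1\le\varphi$, even in each variable, with orbit averages $\bar\varphi_1(H)\ge0$.

Let $W_1$ be the integral of $\varphi_1-\bar\varphi_1$ along the orbit since its last visit to $z=0$. By symmetry it returns to zero after each half period. It is Lipschitz, because the flow is Lipschitz and transverse to $z=0$. Also $\mathcal LW_1\le\varphi$.

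*c) Gluing.* Take a smooth cutoff $\theta(H)\in[0,1]$ that equals one on $[3/8,7]$ and is supported in $(1/4,8)$. Since $\mathcal LH=0$, the function $W=\theta W_1+(1-\theta)W_0$ satisfies (16). It vanishes on $z=0$.

For $d\ne0$, use $b^2W((z-d)/b,y/b)$, with $b=1-d$ for $z\ge d$ and $b=1+d$ for $z\le d$. The two pieces agree on $z=d$, and the constants are unchanged. ∎

### B. Proof of Proposition 2

We find a family of periodic solutions at $\sigma=\delta=0$. We then continue one of them, first in $\delta$ and then in $\sigma$.

*a) Boundary value problem.* In the $e_1$ channel, the state $(z,z',z'',z''',X,Y)$ is continuous at the corners. Between corners, (6) and (8) give

$$z''''+Sz''=-\delta\{(\gamma+a)z'''+aSz'\}+O(\delta^2).\tag{17}$$

The system is affine in each region and smooth in $\delta$.

Use the unsaturated equations on $[-\tau_1,\tau_1]$, and the equations for $z>1$ on $[\tau_1,\tau_1+2h]$. Require the final state to be the negative of the initial state, and require

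$$z(\tau_1)-z(-\tau_1)=2,\qquad z(\tau_1)+z(-\tau_1)=0.\tag{18}$$

These are eight equations for the initial state, $\tau_1$ and $h$. At $\delta=0$ they have a solution for each $h>0$:

$$\tau_1=\frac\pi2,\qquad z_0=\alpha(\sin\tau+h\tau)\ \text{ on the first interval},\qquad \alpha=\frac1{1+\pi h/2},$$

with $z_0''=-\alpha$ on the second interval.

For fixed $h$, omit the last equation in (18). The other seven have an invertible Jacobian. To see this, write $z''=-\alpha\sin\tau+b\cos\tau$ on the first interval, with $\alpha,b$ free. The boundary conditions for $z'''$ and $z''$ are

$$\alpha\cos\tau_1=0,\qquad b\cos\tau_1-h(\alpha\cos\tau_1+b\sin\tau_1)=0.$$

Their linearizations determine $\tau_1$ and $b$. The conditions for $z'$ and $z$ then determine the two integration constants in terms of $\alpha$, and the first equation in (18) determines $\alpha$. Finally, the initial values of $X$ and $Y$ enter only their own conditions, with coefficient two.

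*b) The remaining equation.* The seven equations thus have a smooth solution $z=z_0+\delta z_1+O(\delta^2)$. Their linearization is solved with $\tau_1$ unchanged and with $z_1$ even about $0$ and odd about $\pi/2+h$, as follows.

By (17), $u=z_1''$ satisfies $u''+u=\alpha(\gamma\cos\tau-ah)$ on the first interval. On the second it is affine and vanishes at the midpoint. Put $U=\pi\gamma/4-ah$. Matching $u$ and $u'$ at $\pi/2$ gives

$$u=\alpha\left\{\frac\gamma2\tau\sin\tau-ah+\left(\frac\gamma2+\frac Uh\right)\cos\tau\right\},\qquad |\tau|\le\frac\pi2.$$

From $z_1'(0)=0$ we get $z_1'(\pi/2)=\alpha(\gamma-\pi ah/2+U/h)$. From $z_1(\pi/2+h)=0$ we get

$$z_1(\pi/2)=-hz_1'(\pi/2)-\alpha Uh^2/3=\alpha\Pi(h).$$

The omitted equation, divided by $2\delta$, is therefore $\alpha\Pi(h)+O(\delta)=0$. Since $h_*$ is simple, all eight equations have a solution with invertible Jacobian for small $\delta>0$. Its crossings are transverse, so it lies in the prescribed regions. Reflection extends it to a periodic solution.

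*c) Nonlinear system.* Motion in the $e_1e_3$ plane is invariant. It is symmetric under reversal of the horizontal and pitch variables. Append the three vertical states to the boundary value problem, requiring equal initial and final values.

At $\sigma=0$ these states are uncoupled, and exponentially stable by (9). The enlarged Jacobian is thus invertible, and the implicit function theorem gives the solution for small $\sigma$. To first order in $\sigma$, the pitch angle is $-\frac{k_i\sigma}{mg}(z''+O(\delta))$, which gives the amplitude. ∎

### C. Proof of Proposition 3

We show that a return map of the $e_1$ channel is a contraction, and then pass to the nonlinear system. Here $\delta$ is a constant multiple of $\mu^3$, and $\lambda=O(\mu^{11})$.

*a) Effect of one corner.* Split $w=w_f+q$ into the fast and slow modes of (12). Between corners, $q'=-\lambda q$, and $\xi=(z,y,X,q)$ satisfies

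$$\xi'=A\xi+b+Bw_f,\qquad B=(0,1,0,0)^T,$$

where $A,b$ are bounded and depend on the region.

An atom of mass $P$ changes $q$ by $-\lambda\nu_0P$ and adds $P\kappa$ to $w_f$. After a further time $\tau$, the latter contributes

$$Pe^{A\tau}\int_0^\tau e^{-Au}B\kappa(u)\,du$$

to $\xi$. If $\tau$ lies in a compact subset of $(0,\infty)$, extending the integral to infinity causes an error $O(e^{-c/\mu})$, and likewise for its derivatives. By (13), the contribution is then equivalent to the instantaneous displacement

$$P(\nu_0B-\nu_1AB)+O(\mu^4)=P(-\nu_1,\nu_0,0,0)^T+O(\mu^4),\tag{19}$$

followed by the affine flow of the new region with $w_f=0$. The remainder is linear in $P$. In the same way, an initial fast state $\phi=(w_f,\mu w_f')$ is equivalent to a displacement $O(\mu|\phi|)$.

*b) Half-return map.* Start on $z=0$ with $y=\sqrt{1+V^2}$, where $V$ is near $V_+$ and $X$ is bounded. Write $q=\mu\tilde q$ and $\phi=\mu^4\tilde\phi$, with $|\tilde q|,|\tilde\phi|\le1$.

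Since $w=O(\mu)$, the solution follows the unperturbed oscillator. It crosses $z=1$ twice, transversely, and returns to $z=0$ after the time $\Theta(V)+O(\mu)$. Let $\mathcal P$ be this map followed by a change of sign of the state. Up to exponentially small terms, $\mathcal P$ is composed of affine flows, the displacements above, and transverse hitting times. Hence the following remainders also hold for first derivatives in $(V,X,\tilde q,\tilde\phi)$.

Let $H=y^2/2+\int_0^z\mathrm{sat}_1-qz$. Along the affine flows,

$$H'=-\gamma\delta y^2-\beta\delta Xy+\lambda qz.$$

Here $X$ varies by $O(\delta)$, and the total integral of $y$ is $O(\mu^3)$. So the flows change $H$ by $-2\gamma\delta\ell(V)+O(\mu^4)$.

Let $y_1>0>y_2$ be the velocities at the two corners. The masses are $-y_1$ and $y_2$. By (19), the corners change $H$ by

$$\nu_0(y_2^2-y_1^2)+\nu_1(y_1-y_2)+O(\mu^4).$$

Since $y_1=V+O(\mu)$ and $y_2^2-y_1^2=O(\mu^2)$, this equals $2\nu_1V+O(\mu^4)$. Integrating the equations for $X$ and $q$ as well, we obtain

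$$\begin{aligned}
H^+&=H+2\gamma\delta(\Lambda V-\ell(V))+O(\mu\delta),\\
X^+&=-(1-c_1\delta\Theta(V))X+O(\mu\delta),\\
\tilde q^+&=-(1-\lambda\Theta(V))\tilde q+O(\mu\lambda),\\
\tilde\phi^+&=O(e^{-c/\mu}).
\end{aligned}\tag{20}$$

Choose a closed interval of $H=(1+V^2)/2$, with $V_+$ in its interior, on which $\ell'>\Lambda$. Choose $X_{\max}>\sqrt{1+V_+^2}/c_1$. Together with $|X|\le X_{\max}$ and $|\tilde q|,|\tilde\phi|\le1$, this interval defines a convex box. For small $\mu$, (20) maps the box into itself.

The leading Jacobian in (20) is triangular. The off-diagonal entries in its second and third rows are $O(\delta)$ and $O(\lambda)$. So, for a large fixed $K$ and small $\mu$, $\mathcal P$ is a contraction in the norm

$$\max\{|H|,|X|/K,|\tilde q|/K,|\tilde\phi|\}.$$

Its fixed point has $V=V_++O(\mu)$ and gives an exponentially stable cycle. The amplitude follows from $z''=-\mathrm{sat}_1(z)+O(\mu)$.

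*c) The initial state.* At (14) we have

$$z=Y=0,\qquad y=c_1X=\sqrt{1+V_+^2},\qquad w=O(\mu^3),\qquad w'=y.$$

The slow mode is $q=\nu_0(w''+a_1w'+b_1w)$, which is $O(\mu^3)$ by (8). Also $\phi=O(\mu)$, which is equivalent to a displacement $O(\mu^2)$. After one half turn, the solution is therefore in the box.

*d) Nonlinear system.* At $\sigma=0$, the other three channels vanish on the cycle and are exponentially stable by (9). So the full return map has a fixed point at which its Jacobian has spectral radius less than one.

By transversality, this map is smooth in the scaled state and in $\sigma$. For small $\sigma$ it contracts a fixed closed ball, in a suitable norm, into the interior of that ball. The solution from (14) reaches this interior after finitely many transverse crossings. This property persists for small $\sigma$ and for nearby initial states, which proves (i) and (ii).

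For (iii), the modified vector field is bounded independently of the smoothing width $b$. Near the original solution, it differs from the original field only in strips of width $O(b)$, and each crossing of a strip takes time $O(b)$. The return map thus converges uniformly to the original one as $b\to0$. For small $b$, the solution still enters the ball and returns to it forever. ∎

### D. Proof of Proposition 4

We bound the work done by $w$ in terms of the dissipation in (6). Constants $c,C$ are independent of $\epsilon,k_i,c_2,\sigma$ and $T$. Constants $K$ may depend on the gains, but not on $\sigma$ or $T$. Since $k_i\ge k_0$, $\delta$ is bounded. Put $\eta=\mu^2\delta^{1/2}$. By (11),

$$\mu^{7/2}\le C\eta,\qquad \eta\le C\mu^{1/2}\delta.\tag{21}$$

Define

$$E=\frac12|y|^2+\frac\beta2|X|^2+\sum_j\int_{d_j}^{z_j}(\mathrm{sat}_1(u)-d_j)\,du.$$

Then $|y|^2+|p|^2\le2E$, and (6) gives

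$$E'=-\gamma\delta|y|^2-\beta c_1\delta|X|^2+w\cdot y.\tag{22}$$

Suppose that $\sigma\le\rho$ and that $\mathcal N\le\rho$ on $[0,T]$, where $\rho$ is chosen below. Values at $T$ are left limits.

*a) Attitude error dynamics.* Partition $[0,T]$ into intervals $\mathcal I_n$ with lengths between one and two, or use a single interval if $T<1$. Put

$$N^2=\sum_{j,n}|\Sigma_j|(\mathcal I_n)^2.$$

For $b>0$, the convolution $u=e^{-b\tau}*|\Sigma_j|$ satisfies

$$\|u\|\le C(b^{-1/2}+b^{-1})N,\qquad \sup u\le C(1+b^{-1/2})N.\tag{23}$$

The first bound follows by grouping $\|u\|^2\le\frac1{2b}\iint e^{-b|s-s'|}\,\mathrm d|\Sigma_j|\,\mathrm d|\Sigma_j|$ by intervals. The second follows from the Cauchy–Schwarz inequality.

Let $\zeta=(e_R,e_\Omega,e_I-\Delta_R/k_I)/\sigma$. The vector $\Omega_c$ is linear in $\dot F$, with coefficients smooth in $F$, and $|\Omega_c|\le K\rho$. Also $w$ vanishes when $e_R=0$. Hence (5) and Proposition 1(ii) give

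$$\mathrm d\zeta=(\mathcal A+\mathcal A_1)\zeta\,\mathrm d\tau+(\mathcal B+\mathcal B_1)\,\mathrm d\Sigma,\qquad w=(\mathcal C+\mathcal C_1)\zeta.$$

The constant matrices $\mathcal A,\mathcal B,\mathcal C$ are those of the limit system (8), and $\mathcal A$ is Hurwitz. The other three matrices are bounded by $K\rho$. For small $\rho$, variation of constants and (23) yield

$$\|\zeta\|+\sup|\zeta|\le K(|\zeta(0)|+N),\tag{24}$$

$$w=w_f+q+\tilde w,\qquad \|\tilde w\|\le K_1(|\zeta(0)|+\rho N).$$

In each horizontal component, $w_f=\kappa*\Sigma$ and $q=-\lambda\nu_0e^{-\lambda\tau}*\Sigma$. Their vertical components are zero.

Fix $\rho$ so small that also $K_1\rho\le\eta$. Define

$$D_0=E(0)+(K_1|\zeta(0)|/\eta)^2,\qquad D=D_0+E(T)+\|y\|^2+\|X\|^2.$$

*b) Preliminary bounds.* Put $r=y'+p=w-\gamma\delta y-\beta\delta X$. Integrating $(py)'=Sy^2-p^2+pr$ in each component, and then using Proposition 1(i), gives

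$$\|p\|+N\le C(\sqrt D+\|r\|).$$

By (13) and (23), $\|w_f\|+\|q\|\le C\mu^{3/2}N$. So $\|r\|\le C\mu^{3/2}N+C(\delta+\eta)\sqrt D$. For small $\mu$, these inequalities and (11) imply

$$\|p\|+N\le C\sqrt D,\qquad \|r\|\le C\sqrt{\delta D},\qquad \|\tilde w\|\le C\eta\sqrt D.\tag{25}$$

*c) Work of the fast mode.* In this step and the next, all signals refer to one horizontal component. Put

$$\kappa_1(\tau)=\int_\tau^\infty\kappa,\qquad \kappa_2(\tau)=\int_\tau^\infty\kappa_1,\qquad u_n=\kappa_n*\Sigma.$$

By (23), $\|u_n\|\le C\mu^{n+3/2}\sqrt D$ and $\sup|u_n|\le C\mu^{n+1}\sqrt D$. Moreover,

$$\mathrm du_1=-w_f\,\mathrm d\tau+\nu_0\,\mathrm d\Sigma,\qquad \mathrm du_2=-u_1\,\mathrm d\tau+\nu_1\,\mathrm d\Sigma.$$

Differentiating $u_1y-u_2p$ gives

$$\int w_fy=\nu_0\int y\,\mathrm d\Sigma+\nu_1\Gamma-(u_1y-u_2p)(T)+\int(u_1r-u_2Sy).$$

The first term is nearly a boundary term, because Proposition 1(ii) gives

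$$\int y\,\mathrm d\Sigma=[Sy^2+p^2]_0^T-2\int Syr.$$

The term evaluated at $T$ is bounded by

$$C\mu^2\sqrt{DE(T)}\le C\mu^{1/2}E(T)+C\mu^{7/2}D.$$

Fix $\Lambda_1\in(\Lambda_0,\Lambda_*)$. Proposition 1(iii), (21) and (25) now give

$$\int w_fy\le\frac{\nu_1}{\Lambda_1}\|y\|^2+C\eta D+C\mu^{1/2}(E(0)+E(T)).\tag{26}$$

*d) Work of the slow mode.* We have $\mathrm d\Sigma=\mathrm d(Sy)+S(p-r)\,\mathrm d\tau$. Let $q_1=-\lambda\nu_0e^{-\lambda\tau}*(Sp)$. Integration by parts and Young's inequality give

$$\|q-q_1\|\le C\mu^2\left(\lambda\|y\|+\lambda^{1/2}|y(0)|+\|r\|\right)\le C\eta\sqrt D.$$

Using $|p|\le2$ and (25), we also have

$$\sup|q_1|\le C\mu^2,\qquad |q_1(T)|+\|q_1'\|\le C\mu^2\lambda^{1/2}\sqrt D.$$

To integrate $q_1y$ by parts, we need a bounded substitute for $z$. Define

$$\chi(z)=\min\{1,\delta(|z|-1)_+\},\qquad Z=\int_d^z(1-\chi)-\chi(z)\frac{\min\{y^2,1/\delta\}}{2p},$$

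where the last term is zero for $|z|\le1$. Where $\chi\ne0$, $p$ is locally constant and $|p|\ge1-d_0$. Thus $|Z|\le C|p|/\delta$. Using $y'=r-p$, almost everywhere

$$y-Z'=\chi y\mathbf 1_{y^2\ge1/\delta}+\frac{d\chi}{dz}\,\frac{y\min\{y^2,1/\delta\}}{2p}+\chi\,\frac{yr}{p}\,\mathbf 1_{y^2<1/\delta}.$$

Hence $|y-Z'|\le C(\delta^{1/2}y^2+|yr|)$, and $\int|y-Z'|\le C\delta^{1/2}D$. Since $q_1(0)=0$ and $\lambda\le C\delta^3$,

$$\left|\int q_1y\right|\le C\mu^2\delta^{1/2}D+|q_1(T)Z(T)|+\|q_1'\|\|Z\|\le C\eta D.$$

Therefore $|\int qy|\le C\eta D$.

*e) Complete system.* Integrate (22) and insert these bounds. By (13),

$$\nu_1/\Lambda_1\le\gamma\delta(\Lambda_0/\Lambda_1)(1+O(\mu)).$$

Since $\Lambda_0<\Lambda_1$, for small $\epsilon$ we obtain

$$\tfrac12E(T)+c\delta(\|y\|^2+\|X\|^2)\le2E(0)+C\mu^{1/2}\delta D.$$

The last term can be absorbed, so $D\le CD_0/\delta$, independently of $T$.

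Because $e_i(0)=0$, we have $\sigma\sqrt{D_0}\le K(\mathcal N(0)+\sigma)$. Together with (24) and (25), this gives

$$\mathcal N(T)\le K_2(\mathcal N(0)+\sigma).$$

Choose $\rho_0<\min\{\rho,\rho/(2K_2)\}$. The continuous function $\mathcal N$ then never reaches $\rho$. So the solution extends to all positive times, and the bounds hold on $[0,\infty)$.

The signals $y,X,p$ and their derivatives are square integrable, so $y,X,p\to0$. Also $\zeta$ is square integrable, and the mass of $|\Sigma|$ on $[n,n+1]$ tends to zero. Variation of constants gives $\zeta\to0$. Finally, $p\to0$ and $|d|_\infty<1$ imply $z\to d$. Hence $\mathcal N\to0$ and $k_ie_i\to\Delta_x$. ∎
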